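\documentclass{amsart}
\usepackage[ruled, vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}[lemma]{Proposition}

\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EE}{\mathbb{E}\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HT}{\Phi^{\mathrm{HT}}_k}

\begin{document}

\title{The optimal complexity exponent of inexact power iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convergence theorem of Lu and Wang for inexact power iteration reaches accuracy $\varepsilon$ from initial overlap $\alpha$ with complexity about $(\varepsilon\alpha)^{-2\rho_0}$, where $\rho_0=\log(\norm{A}_1/\lambda_2)/\log(\lambda_1/\lambda_2)$. We show that adding a hard thresholding step replaces $\rho_0$ by an explicit ratio $\rho$ of inverse hyperbolic cosines. The new exponent is strictly smaller whenever $\norm{A}_1>\norm{A}_2$, and in the limit of small time steps it is at most the square root of the old one. We assume nothing about the signs or sparsity of the matrix or of its eigenvector, and the errors may be biased. We also prove that $\rho$ is optimal for every method with sparse output, and that $\rho_0$ cannot be improved if the thresholding step is omitted. The main tool is a bound on the $\ell^p$ numerical radius of a symmetric matrix that improves on Riesz--Thorin interpolation.
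\end{abstract}

\maketitle

\section{Introduction}

Full configuration interaction quantum Monte Carlo (FCIQMC) \cite{BTA} and fast randomized iteration (FRI) \cite{LimWeare} compute ground states of Hamiltonians so large that not even one dense vector can be stored. Lu and Wang \cite{LW} treated both as power iterations with an inexact matrix-vector product, and proved a convergence theorem in which the dimension does not appear. Their complexity bound is a high power of the inverse accuracy. The goal of this work is to find the smallest possible power.

Let $A\in\mathbb{R}^{N\times N}$ be symmetric, with eigenvalues $\lambda_1>\lambda_2\geq\cdots\geq\lambda_N\geq0$, where $\lambda_N<\lambda_2$. Let $u_1$ be a unit leading eigenvector. We write $\norm{A}_p$ for the operator norm on $\ell^p$, and $\theta(v,w)\in[0,\pi/2]$ for the angle between the lines spanned by $v$ and $w$. The initial vector $v_0$ is described by its overlap and its effective sparsity,
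\[
 \alpha=\cos\theta(u_1,v_0)>0,\qquad s_0=\norm{v_0}_1^2/\norm{v_0}_2^2 .
\]
Inexact power iteration is the recursion $v_t=F_m(A,v_{t-1})=Av_{t-1}+\xi_t$, where the complexity parameter $m$ counts particles or nonzero entries. With $\mathcal F_t$ the history of the first $t$ steps, the hypotheses in \cite{LW} are
\begin{equation}\label{eq:LWasmp}
 \EE(\xi_t\mid\mathcal F_{t-1})=0,\quad
 \EE(\norm{\xi_t}_2^2\mid\mathcal F_{t-1})\leq C_e\frac{\norm{A}_1^2\norm{v_{t-1}}_1^2}{m},\quad
 \EE(\norm{v_t}_1\mid\mathcal F_{t-1})\leq\norm{A}_1\norm{v_{t-1}}_1 .
\end{equation}
Theorem~1 of \cite{LW} gives $\tan\theta(u_1,v_T)\leq\varepsilon$ with probability at least $1-2\delta$ after a logarithmic number $T$ of steps. Its requirement on $m$ contains the factor $(\norm{A}_1/\norm{A}_2)^{2T}$. After the value of $T$ is substituted in this factor, the requirement reads
\begin{equation}\label{eq:LWbound}
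 m\geq\frac{C_e}{2}\,s_0\,T\Bigl(\frac{8}{\delta\varepsilon^2\alpha^2}\Bigr)^{\rho_0},
 \qquad \rho_0=\frac{\log(\norm{A}_1/\lambda_2)}{\log(\lambda_1/\lambda_2)} .
\end{equation}

We will see that $\rho_0$ cannot be lowered under \eqref{eq:LWasmp} as long as the algorithm is left as it is. We therefore add one operation. Let $\HT$ keep the $k$ entries of largest magnitude, breaking ties arbitrarily, and set the others to zero.

\begin{algorithm}[H]
 \SetAlgoLined
 Input: $v_0$ with $u_1^\top v_0\neq0$, and integers $k$, $m$, $T$.\\
 \For{$t=1,\dots,T$}{
  $y_t=F_m(A,v_{t-1})$\;
  $v_t=\HT(y_t)$\;
 }
 \caption{Thresholded Inexact Power Iteration}\label{alg}
\end{algorithm}

Let $c=(\lambda_2+\lambda_N)/2$ and $h=(\lambda_2-\lambda_N)/2$, and define
\begin{equation}\label{eq:rho}
 \sigma=\arccosh\frac{\norm{A}_1-c}{h},\qquad
 \sigma_1=\arccosh\frac{\lambda_1-c}{h},\qquad
 \rho=\frac{\sigma}{\sigma_1}\geq1 .
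\end{equation}
We prove that Algorithm~\ref{alg} succeeds, in no more steps than the exact power method needs up to a constant, with
\[
 k\approx s_0\,(\varepsilon\alpha)^{-2\rho},\qquad m\approx C_e\,\delta^{-1}s_0\,(\varepsilon\alpha)^{-2\rho}.
\]
Here $\approx$ hides logarithmic factors and constants that depend on $\lambda_1,\lambda_2,\lambda_N,\norm{A}_1$. Only the second hypothesis in \eqref{eq:LWasmp} is used. Conversely, for all values of these four numbers with $\norm{A}_1>\lambda_1$, we construct matrices for which every $\varepsilon$-accurate vector has at least a constant times $s_0(\varepsilon\alpha)^{-2\rho}$ nonzero entries.

The two exponents compare as follows:
\begin{equation}\label{eq:compare}
 \rho<\rho_0\quad\text{if }\norm{A}_1>\lambda_1,\qquad\qquad
 \rho\leq\sqrt\kappa,\quad\text{where }\kappa=\frac{\norm{A}_1-\lambda_2}{\lambda_1-\lambda_2}.
\end{equation}
The first inequality holds because $s\mapsto\arccosh((\lambda_2e^s-c)/h)$ vanishes at $0$ and has the strictly decreasing derivative $[(1-e^{-s})(1-e^{-s}\lambda_N/\lambda_2)]^{-1/2}$. The second holds because $\kappa=(\cosh\sigma-1)/(\cosh\sigma_1-1)$ and $(\cosh x-1)/x^2$ is increasing. In quantum applications $A=I-\tau H$ with a small time step $\tau$. Then $\kappa$ does not depend on $\tau$, and $\rho_0\to\kappa$ as $\tau\to0$. For a numerical illustration, take $\lambda_1=1$, $\lambda_2=0.99$ and $\lambda_N=0$. The power of $1/\varepsilon$ drops from about $21$ to $6.5$ when $\norm{A}_1=1.1$, and from about $140$ to $17.7$ when $\norm{A}_1=2$.

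Several other analyses are related to ours. Hardt and Price \cite{HP} treat the power method when the size of the noise is prescribed, whereas here it depends on the $1$-norm of the iterate. Random sparsification was extended to subspace iteration in \cite{GWBW}, and Weare and Webber \cite{WW} obtained rates faster than Monte Carlo for linear systems under $\ell^1$ contractivity conditions. With exact products, Algorithm~\ref{alg} is the truncated power method of Yuan and Zhang \cite{YZ}. It is tested numerically in \cite{LW} and studied for local Hamiltonians in \cite{CWZ}.

The closest recent result is due to Haj{\l}asz, Musco, Weare and Webber \cite[Theorem~1]{HMWW}. It concerns exact products and $\varepsilon\lesssim\alpha$. If $u_1$ has a $k'$-sparse approximation with squared error of order $(1-\lambda_2/\lambda_1)\varepsilon^2$, they show that it suffices to keep $10k'(1-\lambda_2/\lambda_1)^{-2}\alpha^{-2}$ entries. That theorem takes the compressibility of $u_1$ as an input, and is preferable when $u_1$ is known to be very sparse. We determine how much compressibility is forced by $\norm{A}_1$ and the spectrum, and we attain that limit with inexact products and without the extra factor $\alpha^{-2}$. A square root of the gap in the exponent is familiar from Lanczos bounds for matrices with sparse columns, cf.\ \cite[Proposition~1]{HMWW}. Our bound uses neither acceleration nor sparse columns.

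Section~\ref{sec:conv} proves the convergence theorem. Section~\ref{sec:alg} applies it to FCIQMC, FRI and hard thresholding, and Section~\ref{sec:lower} gives the two lower bounds.

\section{General convergence analysis of thresholded inexact power iteration}\label{sec:conv}

Throughout we write $\gamma=\lambda_1-\lambda_2$. Absolute values and powers of vectors are taken entrywise. We need a single hypothesis on the inexact product.

\begin{assumption}\label{asmp}
In Algorithm~\ref{alg}, the error $\xi_t=y_t-Av_{t-1}$ satisfies
\[
 \EE(\norm{\xi_t}_2^2\mid\mathcal F_{t-1})\leq C_e\frac{\norm{A}_1^2\norm{v_{t-1}}_1^2}{m}.
\]
\end{assumption}

The error need not be centered, and nothing is assumed about the growth of the $1$-norm. If $F_m(A,\cdot)$ is homogeneous, the iterates may be normalized at each step without changing any angle.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asmp} holds, and let $\varepsilon,\delta\in(0,1)$. Take any integer
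\[
 T\geq T_0=\Bigl\lceil\frac{\log(3/(\varepsilon\alpha))}{\log(\lambda_1/\lambda_2)}\Bigr\rceil,
 \qquad\text{and put}\qquad Z=\frac{312\,e^{3\sigma_1^2}\,T^2}{\varepsilon\alpha}.
\]
If
\begin{equation}\label{eq:km}
 k\geq16\,s_0\bigl(31\,Z\log^6Z\bigr)^{2\rho},\qquad
 m\geq\frac{16\,C_e}{\delta}\,\frac{\norm{A}_1^2}{\norm{A}_2^2}\,T^2k,
\end{equation}
then with probability at least $1-\delta$ the iterates of Algorithm~\ref{alg} satisfy
\[
 \tan\theta(u_1,v_t)\leq\varepsilon\qquad\text{for all }T_0\leq t\leq T .
\]
\end{theorem}

For $T=T_0$ and fixed $\lambda_1,\lambda_2,\lambda_N,\norm{A}_1$, the required $k$ is $O\bigl(s_0(\varepsilon\alpha)^{-2\rho}\log^{16\rho}(3/(\varepsilon\alpha))\bigr)$. Compared with \eqref{eq:LWbound}, the power of $1/(\varepsilon\alpha)$ falls from $2\rho_0$ to $2\rho$, and the power of $1/\delta$ falls from $\rho_0$ to $1$. Longer runs cost a polynomial in $T$ instead of an exponential. The prefactor is larger than in \eqref{eq:LWbound}, and we have not optimized it.

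The proof rests on a property of the exact power method. Although $\lambda_1^{-t}A^t$ may grow exponentially on $\ell^1$, it stays bounded on $\ell^p$ for a range of $p<2$, independently of the dimension.

\begin{prop}\label{prop:power}
Let $0<\zeta\leq1/2$, $b=(1-\zeta)/\rho$, $p=2/(1+b)$ and $B=e^{\sigma_1^2/2}/\zeta$. Then
\[
 \norm{A^t}_p\leq13\,B^6\,\frac{\lambda_1}{\gamma}\,\lambda_1^t\qquad\text{for all }t\geq0 .
\]
\end{prop}

Riesz--Thorin interpolation suggests that the spectrum below $\lambda_1$ contributes the growth rate $\lambda_2^{1-b}\norm{A}_1^b$ on $\ell^p$. This is less than $\lambda_1$ only for $b<1/\rho_0$. We will replace it by $c+h\cosh(b\sigma)$, which is less than $\lambda_1$ exactly for $b<1/\rho$. The first step is a scalar approximation lemma. Its construction is modeled on the interpolation formulas behind Bernstein-type inequalities for entire functions \cite[Chapter~11]{Boas}.

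\begin{lemma}\label{lem:scalar}
Let $0<b<1$, $\sigma>0$ and $\phi\in\mathbb R$. There are $\beta>0$ and real numbers $\mu_n,\nu_n$ $(n\in\mathbb Z)$ such that
\begin{gather}
 \sum_n\abs{\mu_n}+\beta\cosh\sigma\leq\cosh(b\sigma),\qquad \sum_n\mu_n+\beta\leq1,\label{eq:mass}\\
 \Bigl\lvert\cosh(bx+\ii\phi)-\sum_n\mu_ne^{\ii\nu_nx}\Bigr\rvert\leq\beta\cosh x\qquad\text{for all }x\in\mathbb R.\label{eq:approx}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Construction.} For $a>0$ and $\psi\in\mathbb R$ write
\[
 \sinh(a\sigma+\ii\psi)=S_ae^{\ii\phi_a},\qquad S_a=\bigl(\sinh^2(a\sigma)+\sin^2\psi\bigr)^{1/2}.
\]
As $\psi$ varies, $\sinh(b\sigma+\ii\psi)$ traces an ellipse around the origin, so we can fix $\psi$ with $\phi_b=\phi$. Put $\nu_n=(\psi+n\pi)/\sigma$. The functions $e^{\ii\nu_nx}$ form an orthogonal basis of $L^2(-\sigma,\sigma)$. Since $\sinh((a\pm\ii\nu_n)\sigma)=(-1)^nS_ae^{\pm\ii\phi_a}$, we have
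\[
 \int_{-\sigma}^{\sigma}\cosh(ax+\ii\phi_a)e^{-\ii\nu_nx}\,dx=\frac{2(-1)^naS_a}{a^2+\nu_n^2}.
\]
Consequently
\[
 G_a(x):=\frac1\sigma\sum_n\frac{(-1)^ne^{\ii\nu_nx}}{a^2+\nu_n^2}
 \quad\text{equals}\quad\frac{\cosh(ax+\ii\phi_a)}{aS_a}\quad\text{for }\abs{x}\leq\sigma .
\]
The series converges uniformly on $\mathbb R$, and $\abs{G_a}$ has period $2\sigma$. Define
\[
 \beta=\frac{bS_b}{S_1},\qquad
 \mu_n=\frac{(-1)^nbS_b}{\sigma}\Bigl(\frac1{b^2+\nu_n^2}-\frac1{1+\nu_n^2}\Bigr).
\]
Then $\mu_n$ has sign $(-1)^n$, and
\begin{equation}\label{eq:inside}
 \sum_n\mu_ne^{\ii\nu_nx}=\cosh(bx+\ii\phi)-\beta\cosh(x+\ii\phi_1)\qquad\text{for }\abs{x}\leq\sigma .
\end{equation}

\emph{Proof of \eqref{eq:mass}.} Let $t_a=\sinh(a\sigma)/S_a\in(0,1]$. Then $\cos\phi_a=t_a\cos\psi$ and $\cosh(a\sigma+\ii\phi_a)=e^{\ii\psi}t_a\cosh(a\sigma)$. Evaluating \eqref{eq:inside} at $x=\sigma$ and at $x=0$ gives
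\[
 \sum_n\abs{\mu_n}=t_b\cosh(b\sigma)-\beta t_1\cosh\sigma,\qquad
 \sum_n\mu_n=(t_b-\beta t_1)\cos\psi .
\]
Both $t_a$ and $S_a^2/\cosh^2(a\sigma)=1-\cos^2\psi/\cosh^2(a\sigma)$ are nondecreasing in $a$. Hence $1-t_1\leq1-t_b$ and $\beta\cosh\sigma\leq\cosh(b\sigma)$. The product of these two inequalities is the first part of \eqref{eq:mass}. They also give $\beta(1-t_1)\leq1-t_b$, that is, $t_b-\beta t_1\leq1-\beta$. Finally $t_b-\beta t_1\geq0$ because $\sum_n\abs{\mu_n}\geq0$. This proves the second part.

\emph{Proof of \eqref{eq:approx}.} Let $\beta E(x)$ be the expression inside the absolute value. For $\abs{x}\leq\sigma$ we have $E(x)=\cosh(x+\ii\phi_1)$, and the bound is clear. Since $E(-x)=\overline{E(x)}$, it remains to treat $x=\sigma+y$ with $y>0$. Set
\[
 C=\cosh\sigma,\quad S=\sinh\sigma,\quad q=\sin^2\phi_1,\quad
 X=\cosh(by),\quad Y=\frac{\sinh(by)}b,\quad Q=\frac{(1-b^2)(X-1)}{b^2}.
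\]
As $\mu_n=O(n^{-4})$, the function $E$ is $C^2$, and $E''-b^2E=(1-b^2)S_1G_1$. By periodicity, $\abs{S_1G_1}\leq(C^2-q)^{1/2}$ on $\mathbb R$. Put $P=CX+SY$. Variation of constants, starting at $\sigma$, gives
\begin{align*}
 \abs{E(\sigma+y)}&\leq\abs{X\cosh(\sigma+\ii\phi_1)+Y\sinh(\sigma+\ii\phi_1)}+Q(C^2-q)^{1/2}\\
 &=\bigl(P^2+q(Y^2-X^2)\bigr)^{1/2}+Q(C^2-q)^{1/2}\\
 &\leq P+QC+\frac q2\Bigl(\frac{Y^2-X^2}{P}-\frac QC\Bigr).
\end{align*}
Power series show that $Y\leq\sinh y$ and that $D:=\cosh y-X-Q=\cosh y-1-(X-1)/b^2\geq0$. Therefore $\cosh(\sigma+y)\geq P+QC+D$, and it suffices to bound the last parenthesis by $2D$. This is trivial if $Y\leq X$. Otherwise, since $P\geq CX$ and $C\geq1$, it suffices to prove $(Y^2-X^2)/X-Q\leq2D$. After multiplication by $X$, this becomes
\begin{equation}\label{eq:series}
 \cosh((1+b)y)+\cosh((1-b)y)-\cosh(by)-\frac{\cosh(2by)-\cosh(by)}{b^2}\geq0 .
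\end{equation}
Write the left side as $\sum_{n\geq0}d_ny^{2n}/(2n)!$. Then $d_0=1$, $d_1=-(1-b^2)$ and $d_2=(1-b^2)(2-b^2)\geq2(1-b^2)^2$. For $n\geq3$, the binomial theorem gives $(1+b)^{2n}+(1-b)^{2n}\geq2+(4^n-4)b^{2n-2}+2b^{2n}$. Hence, by the AM--GM inequality,
\[
 d_n\geq2+b^{2n}-3b^{2n-2}\geq3b^{2n/3}-3b^{2n-2}\geq0 .
\]
With $w=(1-b^2)y^2/2$, the left side of \eqref{eq:series} is thus at least $1-w+w^2/3>0$.
\end{proof}

The next lemma is the bound on the numerical radius. The substitution $g=\abs{v}^{r/2-1}v$ in its proof comes from the Stroock--Varopoulos inequality and from the optimal sector estimate for symmetric contraction semigroups \cite{LP,Kriegler,HKV}. Lemma~\ref{lem:scalar} lets us use both ends of the $\ell^2$ spectrum and control the modulus of the form.

\begin{lemma}\label{lem:radius}
Let $1<r<\infty$, $r\neq2$, and $b=\abs{2/r-1}$. For every $v\in\mathbb C^N$,
\[
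 \bigl\lvert(\abs{v}^{r-2}v)^*Av\bigr\rvert\leq\bigl(c+h\cosh(b\sigma)\bigr)\norm{v}_r^r
 +\gamma\cosh(b\sigma)\bigl(\abs{u_1}^\top\abs{v}^{r/2}\bigr)^2 ,
\]
where $\abs{v}^{r-2}v$ is taken to be zero off the support of $v$.
\end{lemma}

\begin{proof}
The indices $j,l$ range over the support of $v$, and all vectors below vanish elsewhere. Put $g=\abs{v}^{r/2-1}v$, so that $\norm{g}_2^2=\norm{v}_r^r$. Let $x_j=\pm\log\abs{g(j)}$, with the sign of $2/r-1$. Then $v(j)=g(j)e^{bx_j}$ and $\abs{v(j)}^{r-2}v(j)=g(j)e^{-bx_j}$. With $a_{jl}=\overline{g(j)}A(j,l)g(l)=\overline{a_{lj}}$, the quantity to be bounded is the modulus of
\[
 W=\sum_{j,l}a_{jl}e^{b(x_l-x_j)} .
\]
Choose $\phi$ with $e^{\ii\phi}W=\abs{W}$ and average this identity with its conjugate. By \eqref{eq:approx},
\[
 \abs{W}=\sum_{j,l}a_{jl}\cosh\bigl(b(x_l-x_j)+\ii\phi\bigr)
 \leq\sum_n\mu_n\,g_n^*Ag_n+\beta\sum_{j,l}\abs{a_{jl}}\cosh(x_l-x_j),
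\]
where $g_n(j)=g(j)e^{\ii\nu_nx_j}$. The last sum is controlled by the $1$-norm:
\[
 \sum_{j,l}\abs{a_{jl}}\cosh(x_l-x_j)=\sum_{j,l}\abs{A(j,l)}\frac{\abs{g(j)}^2+\abs{g(l)}^2}2
 \leq\norm{A}_1\norm{g}_2^2=(c+h\cosh\sigma)\norm{g}_2^2 .
\]
For the first sum we use $\norm{A-cI-\gamma u_1u_1^\top}_2\leq h$ and $\abs{g_n}=\abs{g}$. Altogether,
\[
 \abs{W}\leq\Bigl[c\Bigl(\sum_n\mu_n+\beta\Bigr)+h\Bigl(\sum_n\abs{\mu_n}+\beta\cosh\sigma\Bigr)\Bigr]\norm{g}_2^2
 +\gamma\sum_n\abs{\mu_n}\,\bigl(\abs{u_1}^\top\abs{g}\bigr)^2 .
\]
Since $c\geq0$, the claim follows from \eqref{eq:mass}.
\end{proof}

We next bound the spectral projector $u_1u_1^\top$ on $\ell^p$. The halving argument is the one used to deduce exponential integrability from a Poincar\'e inequality \cite{AS}. Since $\gamma=h(\cosh\sigma_1-1)$, we have
\begin{equation}\label{eq:room}
 \lambda_1-c-h\cosh(x\sigma_1)\geq(1-x^2)\gamma\qquad\text{for }0\leq x\leq1 .
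\end{equation}

\begin{lemma}\label{lem:proj}
In the notation of Proposition~\ref{prop:power}, and with $1/p+1/p'=1$, we have $\norm{u_1}_p\norm{u_1}_{p'}\leq B^3$.
\end{lemma}

\begin{proof}
Let $\Psi(s)=\log\sum_j\abs{u_1(j)}^{2+s}$, summed over the support of $u_1$. This function is smooth and $\Psi(0)=0$. Suppose that $s\neq0$ and $p\leq2+s\leq p'$, so that $x:=\rho\abs{s}/(2+s)\leq1-\zeta$. Lemma~\ref{lem:radius} with $v=u_1$ and $r=2+s$, together with \eqref{eq:room}, gives
\[
 \Psi(s)-2\Psi(s/2)\leq\log\frac{\cosh(x\sigma_1)}{1-x^2}\leq\frac{x^2\sigma_1^2}2-\log(1-x^2)
 \leq\frac{x^2}{(1-\zeta)^2}\log B .
\]
For the last step, the third expression is a convex function of $x^2$ that vanishes at $0$ and is at most $\log B$ at $x=1-\zeta$.

Now fix $r\in\{p,p'\}$ and $s=r-2$. Apply the inequality at $2^{-n}s$, where $x/(1-\zeta)=r/(2^{n+1}+s)$. Multiply by $2^n$ and sum over $n\geq0$ to obtain
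\[
 \Psi(s)-s\Psi'(0)\leq\log B\sum_{n\geq0}\frac{2^nr^2}{(2^{n+1}+s)^2}\leq(1+r)\log B .
\]
Here the term $n=0$ equals $1$, and the others are bounded by the telescoping terms $r^2[(2^n+s)^{-1}-(2^{n+1}+s)^{-1}]$. Dividing by $r$ yields
\[
 \log\norm{u_1}_r\leq(1-2/r)\Psi'(0)+(1+1/r)\log B .
\]
When we add the cases $r=p$ and $r=p'$, the terms with $\Psi'(0)$ cancel.
\end{proof}

In particular, H\"older's inequality gives $\norm{u_1}_p\leq B^3\norm{v_0}_p/\abs{u_1^\top v_0}$. Overlap with one sparse vector thus forces the whole eigenvector to be compressible.

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Let $d=\zeta\gamma/2$, take $z\in\mathbb C$ with $\abs{z}=\lambda_1-d$, and let $G=(zI-A)^{-1}$. The distance from $z$ to the spectrum is at least $d$, so $\norm{G}_2\leq1/d$. By \eqref{eq:room}, $\abs{z}-c-h\cosh(b\sigma)\geq d$. Also $\gamma\cosh(b\sigma)/d\leq2B$.

Let $r\in\{p,p'\}$, $f\in\mathbb C^N$ and $v=Gf$. The Cauchy--Schwarz and H\"older inequalities give
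\[
 \bigl(\abs{u_1}^\top\abs{v}^{r/2}\bigr)^2\leq\bigl(\abs{u_1}^\top\abs{v}\bigr)\bigl(\abs{u_1}^\top\abs{v}^{r-1}\bigr)
 \leq\bigl(\abs{u_1}^\top\abs{v}\bigr)\norm{u_1}_r\norm{v}_r^{r-1}.
\]
Pair the identity $zv=f+Av$ with $\abs{v}^{r-2}v$ and use Lemma~\ref{lem:radius}. This yields
\begin{equation}\label{eq:apriori}
 \norm{Gf}_r\leq\norm{f}_r/d+2B\norm{u_1}_r\,\abs{u_1}^\top\abs{Gf}.
\end{equation}

We use this estimate twice. First, if $\abs{w}=\abs{u_1}$, then $\abs{u_1}^\top\abs{Gw}\leq1/d$, and hence $\norm{Gw}_{p'}\leq(1+2B)\norm{u_1}_{p'}/d$. Second, given $f$, choose such a $w$ with $\abs{u_1}^\top\abs{Gf}=w^\top Gf$. Since $G^\top=G$, this number is at most $\norm{Gw}_{p'}\norm{f}_p$. Now \eqref{eq:apriori} with $r=p$, Lemma~\ref{lem:proj} and $B\geq2$ give
\[
 \norm{G}_p\leq\frac{1+2B(1+2B)B^3}{d}\leq\frac{6B^5}d\leq\frac{12B^6}{\gamma}.
\]
The circle $\abs{z}=\lambda_1-d$ encloses every eigenvalue except $\lambda_1$, so
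\[
 A^t=\lambda_1^tu_1u_1^\top+\frac1{2\pi\ii}\oint z^t(zI-A)^{-1}\,dz .
\]
The two terms have $p$-norms at most $B^3\lambda_1^t$ and $12B^6\lambda_1^{t+1}/\gamma$.
\end{proof}

The last ingredient says that thresholding does little harm near a vector of bounded $p$-norm, and that it restores control of the $1$-norm.

\begin{lemma}\label{lem:HT}
Let $1<p<2$ and $b=2/p-1$. Suppose that $y,z\in\mathbb R^N$ satisfy $\norm{y-z}_2\leq\eta$ and $\norm{z}_p\leq k^{b/2}\eta$. Then
\[
 \norm{\HT(y)}_1\leq2\sqrt k\,\eta,\qquad
 \norm{\HT(y)-z}_2^2\leq\norm{y-z}_2^2+\bigl(4\eta/\sqrt k\bigr)^{2-p}\norm{z}_p^p .
\]
\end{lemma}

\begin{proof}
H\"older's inequality on the retained entries gives $\norm{\HT(y)}_1\leq k^{(1-b)/2}\norm{z}_p+\sqrt k\,\eta\leq2\sqrt k\,\eta$. Every discarded entry therefore has $\abs{y(j)}\leq2\eta/\sqrt k$. Discarding it changes the squared distance to $z$ by
\[
 z(j)^2-(y(j)-z(j))^2\leq\min\bigl\{z(j)^2,\,2\abs{y(j)}\abs{z(j)}\bigr\}\leq(2\abs{y(j)})^{2-p}\abs{z(j)}^p .
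\]
Summing over the discarded entries proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide $A$ by $\lambda_1$, and divide $v_t,y_t,\xi_t$ by $\lambda_1^t\norm{v_0}_2$. This preserves the relations $y_t=Av_{t-1}+\xi_t$ and $v_t=\HT(y_t)$, as well as Assumption~\ref{asmp}. So we may suppose that $\lambda_1=1$ and $\norm{v_0}_2=1$. Put $\eta=\varepsilon\alpha/3$ and $z_t=A^tv_0$. We will show that $v_t$ stays within $\eta$ of $z_t$.

Let $\ell=\log Z\geq5.74$ and apply Proposition~\ref{prop:power} with $\zeta=1/\ell$. We have $\lambda_1/\gamma\leq1+1/\log(\lambda_1/\lambda_2)\leq2T$ and $\norm{v_0}_p\leq\norm{v_0}_1^b\norm{v_0}_2^{1-b}=s_0^{b/2}$. Hence, for all $t$,
\[
 \norm{z_t}_p\leq M:=26\,Te^{3\sigma_1^2}\ell^6s_0^{b/2}=\frac{\eta}{4T}\,Z\ell^6s_0^{b/2}.
\]
Next, $1/b=\rho\,(1+\frac1{\ell-1})$ and $(Z\ell^6)^{1/(\ell-1)}=\exp\frac{\ell+6\log\ell}{\ell-1}\leq31$. So \eqref{eq:km} implies $k\geq16s_0(Z\ell^6)^{2/b}$, which is the inequality $(4/\sqrt k)^bM\leq\eta/(4T)$. Since $2-p=bp$, it follows that
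\begin{equation}\label{eq:small}
 M\leq k^{b/2}\eta,\qquad \bigl(4\eta/\sqrt k\bigr)^{2-p}M^p\leq\frac{\eta^2}{(4T)^p}\leq\frac{\eta^2}{4T}.
\end{equation}
Also $\norm{v_0}_1=\sqrt{s_0}\leq\sqrt k\,\eta$, by \eqref{eq:km} and $Z\geq1/\eta$.

Consider the errors made at those steps that start from a vector of controlled $1$-norm:
\[
 \Sigma_t=\sum_{j=1}^t\norm{\xi_j}_2\,\mathbf 1\bigl\{\norm{v_{j-1}}_1\leq2\sqrt k\,\eta\bigr\}.
\]
The $j$-th indicator is $\mathcal F_{j-1}$-measurable. By Assumption~\ref{asmp} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:noise}
 \EE\Sigma_T^2\leq\frac{4C_e\norm{A}_1^2T^2k\eta^2}{m}\leq\frac{\delta\eta^2}4 .
\end{equation}
Thus $\Sigma_T\leq\eta/2$ with probability at least $1-\delta$. On this event we prove by induction that
\begin{equation}\label{eq:induct}
 \norm{v_t}_1\leq2\sqrt k\,\eta,\qquad\norm{v_t-z_t}_2\leq\Sigma_t+\frac\eta2\sqrt{t/T}\qquad(0\leq t\leq T).
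\end{equation}
Both bounds hold at $t=0$. If they hold at $t-1$, then $\Sigma_t=\Sigma_{t-1}+\norm{\xi_t}_2$. Since $\norm{A}_2=1$,
\[
 \norm{y_t-z_t}_2\leq\Sigma_t+\frac\eta2\sqrt{(t-1)/T}\leq\eta .
\]
Lemma~\ref{lem:HT} and \eqref{eq:small} now give the bound on $\norm{v_t}_1$, and
\[
 \norm{v_t-z_t}_2^2\leq\Bigl(\Sigma_t+\frac\eta2\sqrt{(t-1)/T}\Bigr)^2+\frac{\eta^2}{4T}
 \leq\Bigl(\Sigma_t+\frac\eta2\sqrt{t/T}\Bigr)^2 .
\]
This proves \eqref{eq:induct}, and so $\norm{v_t-z_t}_2\leq\eta$ for $t\leq T$.

Finally, $\abs{u_1^\top z_t}=\alpha$, and for $t\geq T_0$ the part of $z_t$ orthogonal to $u_1$ has norm at most $\lambda_2^t\leq\eta$. Therefore $\tan\theta(u_1,v_t)\leq2\eta/(\alpha-\eta)\leq\varepsilon$.
\end{proof}

\section{Algorithms}\label{sec:alg}

We now apply Theorem~\ref{thm:main} to three choices of $F_m$. In each case $k$ is as in \eqref{eq:km}.

\subsection{Full configuration interaction quantum Monte Carlo}
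One round of spawning, death or cloning, and annihilation maps an integer vector $w$ to an unbiased estimate of $Aw$. Assume uniform spawning, a nonzero diagonal, and more than two nonzero entries in each column. By \cite[Section~3.1]{LW}, the mean square error is then at most $C_A\norm{w}_1$, where
\[
 C_A=\max_j\,(\norm{a_j}_0-2)\norm{a_{o,j}}_2^2+\tfrac12 .
\]
Here $a_j$ is the $j$-th column of $A$, and $a_{o,j}$ is its off-diagonal part.

To define $F_m(A,v)$ for a real vector $v\neq0$, round each entry of $mv/\norm{v}_1$ to an adjacent integer without bias. Apply one FCIQMC round to the resulting vector $w$, and multiply by $\norm{v}_1/m$. The expected population is $\EE\norm{w}_1=m$, and the rounding has mean square error at most $m$. The two errors are uncorrelated, so Assumption~\ref{asmp} holds with $C_e=(\lambda_1^2+C_A)/\norm{A}_1^2$. Theorem~\ref{thm:main} therefore covers FCIQMC when, after each annihilation step, only the $k$ most populated locations are kept and the population is reset in this way.

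\subsection{Fast randomized iteration}
Here $F_m(A,v)=\Phi_m(Av)$, where $\Phi_m$ is the random compression of \cite{LimWeare}. With systematic sampling, $\Phi_m(y)$ has at most $m$ nonzero entries and satisfies $\norm{\Phi_m(y)-y}_2^2\leq2\norm{y}_1^2/m$ almost surely \cite[Section~3.2]{LW}. The first inequality in \eqref{eq:noise} then holds without the expectation, with $C_e=2$. So the conclusion of Theorem~\ref{thm:main} holds with probability one as soon as $m\geq32(\norm{A}_1/\norm{A}_2)^2T^2k$.

\subsection{Hard thresholding}
The exact product $F_m(A,v)=Av$ has $C_e=0$. The deterministic truncated power method thus satisfies the conclusion of Theorem~\ref{thm:main} under the condition on $k$ alone.

\section{Lower bounds}\label{sec:lower}

Fix numbers $0\leq\lambda_N<\lambda_2<\lambda_1<R$. We call a symmetric matrix of any size \emph{admissible} if its largest, second largest and smallest eigenvalues are $\lambda_1$, $\lambda_2$ and $\lambda_N$, and its $1$-norm is $R$. All admissible matrices share the values of $c,h,\sigma,\sigma_1,\rho,\rho_0$, and $\sigma>\sigma_1$. The constants $c_0,c_1,c_2$ below are positive and depend only on the four fixed numbers.

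Both constructions use the auxiliary block $A'=\lambda_NI+(\lambda_2-\lambda_N)aa^\top$, where $a$ is a nonnegative unit vector with $\norm{a}_1\norm{a}_\infty=(R-\lambda_N)/(\lambda_2-\lambda_N)$. Such a vector exists by continuity, since this product equals $1$ at a coordinate vector and can be arbitrarily large in high dimension. The block $A'$ has eigenvalues $\lambda_2$ and $\lambda_N$, and $\norm{A'}_1=R$.

The first result shows that no method with sparse output can improve on the exponent $\rho$ or on the linear dependence on $s_0$.

\begin{theorem}\label{thm:lower}
There is $c_0>0$ with the following property. For all $\varepsilon,\alpha\in(0,c_0]$ and every integer $s_0\geq1$, there are an admissible matrix with nonnegative entries and a vector $v_0$ with $\norm{v_0}_1^2/\norm{v_0}_2^2=s_0$ and $\cos\theta(u_1,v_0)\geq\alpha$, such that every $v\neq0$ with $\tan\theta(u_1,v)\leq\varepsilon$ has
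\[
 \norm{v}_0\geq c_0\,s_0\,(\varepsilon\alpha)^{-2\rho}.
\]
\end{theorem}

\begin{proof}
We take a chain with one bound state and replace its sites by blocks of geometrically growing size.

\emph{The chain.} Let $L\geq1$ and $L'\geq0$ be integers, and put $n_*=2L+L'$. Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,n_*$, with off-diagonal entries $1/2$, whose only nonzero diagonal entries are
\[
 J(0,0)=J(n_*,n_*)=e^{-\sigma_1}/2,\qquad J(L,L)=\sinh\sigma_1 .
\]
The vector $f_n=e^{-\sigma_1\abs{n-L}}$ satisfies $Jf=(\cosh\sigma_1)f$ and $\norm{f}_2^2\leq\coth\sigma_1$. Without the entry $J(L,L)$, all row sums are at most $1$. By interlacing, all other eigenvalues of $J$ lie in $[-1,1]$.

\emph{The block sizes.} Let $K=(\cosh\sigma)I-J$. We seek an integer vector $w$ with $Kw\geq0$. Put
\[
 B_1=\frac{1+\sinh\sigma_1}{\sinh\sigma-\sinh\sigma_1},\quad B_2=\frac{2+B_1}{\cosh\sigma-1},\quad
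 y_n=e^{\sigma n}+B_1e^{\sigma L-\sigma\abs{n-L}},\quad w_n=\lceil y_n+B_2\rceil .
\]
Direct calculation gives $(Ky)_L=e^{\sigma L}$, and $(Ky)_n=0$ at the other interior sites. At the two ends $(Ky)_n\geq-(1+B_1)/2$, where we use $n_*\geq2L$. The entries of $w-y$ lie in $[B_2,B_2+1]$, so
\[
 (K(w-y))_n\geq1+B_1-(B_2+1)\sinh\sigma_1\,\mathbf 1\{n=L\}.
\]
Hence $Kw\geq0$ provided that
\begin{equation}\label{eq:Llarge}
 e^{\sigma L}\geq(B_2+1)\sinh\sigma_1 .
\end{equation}
Note that $w_n\geq e^{\sigma n}$, and that $w_0=\lceil1+B_1+B_2\rceil$ does not depend on $L$ or $L'$.

\emph{The matrix.} Let $\ell=\lceil\sqrt{s_0}\rceil$. Take disjoint index sets $I_n$ of size $(\ell w_n)^2$, and let $q_n=\mathbf 1_{I_n}/(\ell w_n)$. These vectors are orthonormal. Define
\[
 A=\Bigl(cI+h\sum_{n,n'}J(n,n')\,q_nq_{n'}^\top\Bigr)\oplus A' .
\]
A column indexed in $I_n$ has sum $c+h(Jw)_n/w_n\leq c+h\cosh\sigma=R$. The first summand has the simple eigenvalue $c+h\cosh\sigma_1=\lambda_1$, and the rest of its spectrum lies in $[c-h,c+h]=[\lambda_N,\lambda_2]$. So $A$ is admissible, and $u_1=\sum_nf_nq_n/\norm{f}_2$.

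Let $v_0$ be the indicator vector of $s_0$ elements of $I_0$. Then
\[
 \cos\theta(u_1,v_0)=\frac{f_0\sqrt{s_0}}{\norm{f}_2\,\ell w_0}\geq c_1e^{-\sigma_1L}.
\]
If $v$ vanishes on at least half of $I_{L+L'}$, then $\sin\theta(u_1,v)\geq f_{L+L'}/(\sqrt2\norm{f}_2)\geq c_2e^{-\sigma_1L'}$. Choose the largest $L$ and $L'$ with $c_1e^{-\sigma_1L}\geq\alpha$ and $c_2e^{-\sigma_1L'}>\varepsilon$. For $c_0$ small enough we have $L\geq1$ and $L'\geq0$, and \eqref{eq:Llarge} holds. Then $\tan\theta(u_1,v)\leq\varepsilon$ forces
\[
 \norm{v}_0\geq\frac{\abs{I_{L+L'}}}2\geq\frac{s_0}2e^{2\sigma(L+L')}
 \geq\frac{s_0}2\Bigl(\frac{c_1c_2e^{-2\sigma_1}}{\varepsilon\alpha}\Bigr)^{2\rho}. \qedhere
\]
\end{proof}

Assumption~\ref{asmp} admits maps with $m$-sparse output, such as FRI. The exponent in Theorem~\ref{thm:main} is therefore optimal for $m$ as well as for $k$. The second result shows that the thresholding step cannot be omitted, even under all three hypotheses \eqref{eq:LWasmp}.

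\begin{theorem}\label{thm:plain}
Let $\varepsilon,\alpha\in(0,1/2]$, and let $m,T\geq1$ be integers with
\[
 m<4(1-\lambda_1/R)^2\,(2\varepsilon\alpha)^{-2\rho_0}.
\]
There are an admissible matrix, a vector $v_0$ with two nonzero entries and $\cos\theta(u_1,v_0)=\alpha$, and a map $F_m$ satisfying \eqref{eq:LWasmp} with $C_e=1$, such that the iteration $v_t=F_m(A,v_{t-1})$ has $\tan\theta(u_1,v_t)>\varepsilon$ for all $t\leq T$, with probability one.
\end{theorem}

\begin{proof}
Take $A=\operatorname{diag}(\lambda_1,\lambda_2)\oplus\lambda_NI_{mT}\oplus A'$ and $v_0=\alpha e_1+\sqrt{1-\alpha^2}\,e_2$, so that $u_1=e_1$. Given $v$, select the first $m$ coordinates of the middle block at which $v$ vanishes. Let $\xi$ be constant on these coordinates and zero elsewhere, with a uniformly random overall sign and with $\norm{\xi}_1=R\norm{v}_1-\norm{Av}_1$. If there are fewer than $m$ such coordinates, let $\xi=0$; this does not occur in the first $T$ steps. Set $F_m(A,v)=Av+\xi$. The vectors $\xi$ and $Av$ have disjoint supports, and $\norm{\xi}_2=\norm{\xi}_1/\sqrt m$. So \eqref{eq:LWasmp} holds with $C_e=1$.

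For $t\leq T$ we have $\norm{v_t}_1=R^t\norm{v_0}_1\geq R^t$, $v_t(1)=\alpha\lambda_1^t$ and $v_t(2)\geq\lambda_2^t/2$. The iterates vanish on the block $A'$. Hence $\norm{Av_{t-1}}_1\leq\lambda_1\norm{v_{t-1}}_1$, and $\norm{\xi_t}_2\geq(R-\lambda_1)R^{t-1}/\sqrt m$.

Suppose that $\tan\theta(u_1,v_t)\leq\varepsilon$. The second coordinate gives $(\lambda_1/\lambda_2)^t\geq1/(2\varepsilon\alpha)$, and in particular $t\geq1$. The support of $\xi_t$ then gives
\[
 \sqrt m\geq\frac{1-\lambda_1/R}{\varepsilon\alpha}\Bigl(\frac R{\lambda_1}\Bigr)^t
 =\frac{1-\lambda_1/R}{\varepsilon\alpha}\Bigl(\frac{\lambda_1}{\lambda_2}\Bigr)^{t(\rho_0-1)}
 \geq2(1-\lambda_1/R)(2\varepsilon\alpha)^{-\rho_0},
\]
which contradicts the hypothesis on $m$.
\end{proof}

To summarize, the worst-case power of $1/(\varepsilon\alpha)$ is $2\rho_0$ for inexact power iteration under \eqref{eq:LWasmp} alone. It is $2\rho$ once hard thresholding is added, and no method with sparse output does better. These are worst-case statements, and particular Hamiltonians may be much easier. We leave open whether the logarithmic factors in Theorem~\ref{thm:main} can be removed.

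\end{document}
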